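\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Step}[2]{\par\smallskip\noindent\textbf{Step #1: #2.}\ }

\title{A short proof of single-fit inference for logistic prediction error in proportional dimensions}
\author{Claude}
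\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a logistic model has many predictors, its training loss understates its loss on new patients. Park and Lee (2026) removed this bias with a scalar adjustment of the fitted scores, and proved that the resulting estimates of realized Brier and log losses are jointly asymptotically normal with an estimable covariance. In this article, we give a short and self-contained proof of their theorem, uniformly on compact subsets of the whole existence region. We compute an exact finite-sample density for the fit. It shows that, after one auxiliary randomization, the standardized adjusted scores are close in total variation to $n$ independent normal variables. The theorem then follows from the classical central limit theorem, and its rank-one covariance correction comes from the variance of a sum of Bernoulli variables. Existence of the fit and its first-order limits follow from the same calculation. We need no Gaussian comparison inequality, leave-one-out expansion, or eigenvalue bound for a large random matrix.
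\end{abstract}

\noindent\textbf{Keywords.}\ Area formula; Local limit theorem; Logistic regression; Prediction error; Total variation.

\section{Introduction}

When no validation sample is available, a fitted logistic model must be evaluated on the data that produced it. If the number $p$ of predictors is proportional to the sample size $n$, each fitted score is pulled toward its own response by an amount that does not vanish \citep{sur2019modern}. Adding a suitable multiple of the residual to each score undoes this effect to first order \citep{yadlowsky2021sloe,bellec2025observable}.

However, a confidence interval requires the error at the scale $n^{-1/2}$, where the dependence among adjusted scores matters. \citet[Theorem~4]{parklee2026} found this error distribution for the unpenalized fit with Gaussian predictors. Their covariance is the independent-patient covariance plus a rank-one matrix. Their proof first localizes the fit and identifies its limits through Gaussian min--max comparison and uniform curvature bounds. It then studies restricted fits under perturbed losses. That part requires four derivatives of the optimal value, row-insertion expansions with error $(\log n)^4/n$, a normal approximation for functions of a Gaussian matrix, and an overlap equation for two correlated designs. The covariance appears at the end as the value of an integral.

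In this article, we prove the same theorem by a change of variables. We use no result of \citet{parklee2026} and no earlier high-dimensional limit theorem. The argument has three parts. First, we obtain an exact density from the area formula. By the Cauchy--Binet formula, the expected Hessian determinant in this density is an expectation over independent Bernoulli variables, restricted to the event that they sum to $p+1$. Second, the local limit theorem for this sum shows that, in suitable coordinates, the density is at least $1-o_P(1)$ times a product of normal densities. The latter has mass one, so this lower bound implies convergence in total variation. In particular, we never have to estimate the probability that the fit is large, ill-conditioned, or undefined. Third, we deduce the theorem by a Taylor expansion for independent observations.

Prior studies contain several of the tools. Exact densities of estimators in terms of an expected Hessian determinant are classical in fixed dimension \citep{skovgaard1990density,almudevar2000density}. The closest work in proportional dimensions is that of \citet{maillard2020landscape} and \citet{asgari2025local}, who evaluated the corresponding Kac--Rice formula at the exponential scale. The latter authors derived first-order limits of convex empirical risk minimizers in this way. Our contribution is to evaluate such a formula up to a factor tending to one, which determines the fluctuations. The Bernoulli representation is the one used in rejective sampling \citep{hajek1964asymptotic}, and the total-mass argument is that of \citet{scheffe1947useful}. To solve the population equations, we adapt the Hilbert-space method of \citet{montanari2019generalization}, \citet{bellec2023existence}, and \citet{koriyama2025phase}. For linear models, \citet{pintelas2027variance} recently derived related variance corrections for cross-validation; that work does not cover classification.

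Section~\ref{sec:model} describes the model. Section~\ref{sec:inference} states the theorem and the total variation approximation, and Section~\ref{sec:discussion} discusses the scope of the argument. The appendices contain all proofs.

\section{Model}\label{sec:model}

\subsection{Gaussian logistic model and realized losses}

Let $s(x)=(1+e^{-x})^{-1}$. The Brier and log losses are $\ell_B(y,x)=\{s(x)-y\}^2$ and $\ell_R(y,x)=\log(1+e^x)-yx$, and $\ell_F'$ is the derivative in $x$. The data $\mathcal D$ consist of $n$ independent pairs with
\begin{equation}\label{eq:model}
 X_i\sim N_p(0,\Sigma_n),\qquad \Prob(Y_i=1\mid X_i)=s(\theta_n+X_i^\top\beta_n),\qquad \Sigma_n\succ0 .
\end{equation}
Let $\kappa_n=p/n$ and $\gamma_n=(\beta_n^\top\Sigma_n\beta_n)^{1/2}$, and let $P_n$ denote the average over $i\le n$. The fit $(\widehat b,\widehat\beta)$ minimizes $P_n\ell_R(Y_i,b+X_i^\top\beta)$ and has scores $\widehat\eta_i=\widehat b+X_i^\top\widehat\beta$. For an independent new pair $(X,Y)$, its realized losses are
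\[
 F_{\rm ext}=\E\{\ell_F(Y,\widehat b+X^\top\widehat\beta)\mid\mathcal D\},\qquad F\in\{B,R\}.
\]
Quantities that are undefined on a given sample receive arbitrary fixed values.

Whitening and rotating the predictors changes neither the scores nor the realized losses. We may therefore replace $(1,X_i^\top)$ by $(H_i^\top,A_i^\top)$, where
\begin{equation}\label{eq:standard}
 H_i\in\R^m,\qquad \Prob(Y_i=1\mid H_i)=s(H_i^\top\varpi_n),\qquad A_i\sim N_k(0,I_k),\qquad A_i\perp(H_i,Y_i),
\end{equation}
and $m+k=p+1$. Here $m=2$, $H_i=(1,Z_i)^\top$ with $Z_i\sim N(0,1)$, and $\varpi_n=(\theta_n,\gamma_n)^\top$. The proofs use only that $H_i$ has a fixed distribution with all moments finite and $\E H_iH_i^\top\succ0$. We write
\[
 \widehat\eta_i=H_i^\top\widehat u+A_i^\top\widehat w,\qquad \widehat r=\norm{\widehat w}.
\]
Bold letters stack the $n$ observations; for example, $\bm Y\in\R^n$ and $\bm A\in\R^{n\times k}$.

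\subsection{State equations}

Let $(H,Y)$ follow \eqref{eq:standard} with parameter $\varpi$, and let $G\sim N(0,1)$ be independent of this pair. We write $\E_\varpi$ when the parameter needs emphasis. The existence threshold of \citet{candes2020phase} and the region below it are
\[
 h(\varpi)=\inf_{u\in\R^m}\E\{(2Y-1)H^\top u-G\}_+^2,\qquad
 \mathcal R=\{\zeta=(\kappa,\varpi):0<\kappa<h(\varpi)\}.
\]
The choice $u=0$ shows that $h\le1/2$. For $\vartheta=(u,r,\lambda)\in\R^m\times(0,\infty)^2$, define functions of $(H,Y,G)$ by
\begin{equation}\label{eq:prox}
 V=H^\top u+rG,\quad T+\lambda\{s(T)-Y\}=V,\quad q=s(T)-Y,\quad d=s'(T),\quad \tau=\frac{\lambda d}{1+\lambda d}.
\end{equation}
The state equations at $\zeta$ are
\begin{equation}\label{eq:state}
 \E Hq=0,\qquad \E\tau=\kappa,\qquad \lambda^2\E q^2=\kappa r^2 .
\end{equation}

\begin{proposition}\label{prop:state}
For every $\zeta\in\mathcal R$, the system \eqref{eq:state} has exactly one solution, and this solution is continuous in $\zeta$.
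\end{proposition}

This fact is known \citep[Theorem~S2]{parklee2026}; we reprove it in Appendices~\ref{S-state} and~\ref{S-coupling}. At the solution, for $F,L\in\{B,R\}$, let
\begin{equation}\label{eq:Sigma}
 J=\E\frac{d}{(1+\lambda d)^2},\quad a_F=\E\{q\,\ell_F'(Y,V)\},\quad
 \Sigma_{FL}(\zeta)=\Cov\{\ell_F(Y,V),\ell_L(Y,V)\}+\frac{\lambda a_Fa_L}{J}.
\end{equation}

\section{Joint inference from one fit}\label{sec:inference}

\subsection{Estimation and normal approximation}

The estimator of \citet{parklee2026} uses $q_i=s(\widehat\eta_i)-Y_i$ and $d_i=s'(\widehat\eta_i)$. It is defined by
\[
 P_n\frac{\widehat\lambda d_i}{1+\widehat\lambda d_i}=\kappa_n,\qquad
 \widetilde V_i=\widehat\eta_i+\widehat\lambda q_i,\qquad
 \widehat F=P_n\ell_F(Y_i,\widetilde V_i),
\]
where the root $\widehat\lambda>0$ exists and is unique for $0<\kappa_n<1$. With $\Cov_n$ the empirical covariance, the covariance estimate is
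\[
 \widehat\Sigma_{FL}=\Cov_n\{\ell_F(Y_i,\widetilde V_i),\ell_L(Y_i,\widetilde V_i)\}
 +\frac{\widehat\lambda\,P_n\{q_i\ell_F'(Y_i,\widetilde V_i)\}\,P_n\{q_i\ell_L'(Y_i,\widetilde V_i)\}}{P_n\{d_i/(1+\widehat\lambda d_i)^2\}} .
\]
Let $\zeta_n=(\kappa_n,\varpi_n)$. We write $\mathcal L$ for a distribution, $d_{\rm BL}$ and $d_{\rm TV}$ for the bounded Lipschitz and total variation distances, and $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:main}
Let $\mathcal K\subset\mathcal R$ be compact, and let the data follow \eqref{eq:model} with $\zeta_n\in\mathcal K$. The least eigenvalue of $\Sigma(\zeta)$ is bounded away from zero on $\mathcal K$. Uniformly over these models, the fit exists uniquely with probability tending to one,
\[
 d_{\rm BL}\Big(\mathcal L\big\{\sqrt n(\widehat B-B_{\rm ext},\widehat R-R_{\rm ext})^\top\big\},\,N_2\{0,\Sigma(\zeta_n)\}\Big)\to0,
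 \qquad \widehat\Sigma-\Sigma(\zeta_n)\pto0,
\]
and, for $F\in\{B,R\}$ and $0<\alpha<1$,
\[
 \Prob\big\{|\widehat F-F_{\rm ext}|\le\Phi^{-1}(1-\alpha/2)(\widehat\Sigma_{FF}/n)^{1/2}\big\}\to1-\alpha .
\]
\end{theorem}

This is Theorem~4 of \citet{parklee2026}, except that we do not need to assume $\gamma_n>0$. Appendix~\ref{S-inference} derives it from the next result.

\subsection{Approximation by independent scores}

Let $\mathcal E_n$ be the event that $[\bm H,\bm A]$ has full column rank, the fit exists, and $\widehat r>0$. On this event the fit is unique. As a device for the proof, draw $\rho>0$ independently of the data with $\rho^2\sim\chi^2_{k+1}$, and define
\begin{equation}\label{eq:star}
 \lambda^*=\frac{\widehat r\rho}{\norm{\bm q}},\qquad
 G_i^*=\frac{A_i^\top\widehat w+\lambda^*q_i}{\widehat r},\qquad
 \xi^*=\sqrt n\Big(P_n\frac{\lambda^*d_i}{1+\lambda^*d_i}-\kappa_n\Big),\qquad
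 \vartheta^*=(\widehat u,\widehat r,\lambda^*).
\end{equation}
The scores adjusted with $\lambda^*$ then satisfy the identity
\begin{equation}\label{eq:identity}
 V_i^*:=\widehat\eta_i+\lambda^*q_i=H_i^\top\widehat u+\widehat rG_i^* .
\end{equation}

\begin{theorem}\label{thm:tv}
Assume \eqref{eq:standard} and $\zeta_n\to\zeta\in\mathcal R$. Let $\vartheta_0=(u_0,r_0,\lambda_0)$ be any solution of \eqref{eq:state} at $\zeta$, and let $\sigma^2=\E\tau(1-\tau)=\lambda_0J$ at this solution. Let $\Q_n$ be the distribution of $(\bm H,\bm Y,\bm G,\xi)$ when $(\bm H,\bm Y)$ follows \eqref{eq:standard}, $\bm G\sim N_n(0,I_n)$, $\xi\sim N(0,\sigma^2)$, and these three are independent. Then
\[
 \Prob(\mathcal E_n)\to1,\qquad \vartheta^*\pto\vartheta_0,\qquad
 d_{\rm TV}\{\mathcal L(\bm H,\bm Y,\bm G^*,\xi^*),\Q_n\}\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{S-coupling}.

\begin{remark}[The two covariance terms]
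By \eqref{eq:identity} and Theorem~\ref{thm:tv}, the pairs $(Y_i,V_i^*)$ behave as a test sample for the fit, which gives the first term in \eqref{eq:Sigma}. The estimator uses $\widehat\lambda$ in place of $\lambda^*$. The difference is $-\xi^*/(J\sqrt n)$ to first order, and it is asymptotically independent of that sample. It therefore adds $a_Fa_L\sigma^2/J^2$, which is the second term.
\end{remark}

\begin{remark}[Predictors with non-Gaussian components]
Suppose that a fixed number of predictors have a fixed nondegenerate sub-Gaussian distribution, and that the rest are an affine function of them plus independent nondegenerate Gaussian noise. An affine change of coordinates gives \eqref{eq:standard}, with $H_i$ consisting of the intercept, the first group, and the signal direction of the noise. Hence our proof also gives the conclusions of Theorem~\ref{thm:main} in case (a) of \citet[Theorem~5]{parklee2026}.
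\end{remark}

\section{Discussion}\label{sec:discussion}

We have reduced single-fit inference to a statement about independent observations. One density calculation supplies the existence of the fit, its first-order limits, the normal approximation, and the covariance. The calculation depends on rotational invariance of the $k$ null coordinates, so it does not treat the independent non-Gaussian null coordinates in case (b) of \citet[Theorem~5]{parklee2026}. Their results on the bootstrap and on ridge fits are separate from Theorem~\ref{thm:main}, and we do not reprove them. It would be of interest to find the rate of convergence in Theorem~\ref{thm:tv}.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Appendices}

Appendix~\ref{S-state} concerns the population equations, and Appendix~\ref{S-density} computes the exact density. Appendix~\ref{S-coupling} proves Theorem~\ref{thm:tv} and Proposition~\ref{prop:state}, and Appendix~\ref{S-inference} proves Theorem~\ref{thm:main}. We write $\phi_n$ for the $N_n(0,I_n)$ density, $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, and $e$ for the last coordinate vector of $\R^{m+2}$. A dot denotes a directional derivative, and Jacobians are taken in absolute value. We use three classical facts.

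\smallskip\noindent\emph{Area formula} \citep[Theorem~3.2.5]{federer1969geometric}. If $\Gamma$ is a $C^1$ map from an open subset of $\R^N$ into $\R^N$ and $f\ge0$ is measurable, then $\int f\,|\det\Gamma'|=\int\sum_{x:\Gamma(x)=y}f(x)\,dy$. Through charts, this also holds when the domain is an $N$-dimensional manifold.

\smallskip\noindent\emph{Sobolev inequality} \citep[Theorem~4.12]{adams2003sobolev}. For a closed ball $\mathcal N\subset\R^N$ and an integer $j>1+N/2$, there is $C$ such that $\norm f_{C^1(\mathcal N)}^2\le C\sum_{|\nu|\le j}\int_{\mathcal N}|\partial^\nu f|^2$ for all smooth $f$.

\smallskip\noindent\emph{Local limit theorem.} If $S$ is a sum of independent Bernoulli variables and has mean $\mu$ and variance $v$, then
\begin{equation}\label{S-llt}
 \sup_{j\in\mathbb Z}\big|\sqrt v\,\Prob(S=j)-\varphi_1\{(j-\mu)/\sqrt v\}\big|\to0\qquad(v\to\infty),
\end{equation}
uniformly in the success probabilities. Indeed, the characteristic function of $(S-\mu)/\sqrt v$ tends to $\exp(-t^2/2)$ by Lindeberg's theorem. Its modulus is at most $\exp(-2t^2/\pi^2)$ for $|t|\le\pi\sqrt v$, because $|1-\tau+\tau\exp(ix)|^2=1-4\tau(1-\tau)\sin^2(x/2)$. Fourier inversion and dominated convergence give \eqref{S-llt}.

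\section{The state equations}\label{S-state}

\subsection{Existence of a solution}

Since $\partial_Gq=r\tau/\lambda$ in \eqref{eq:prox}, Gaussian integration by parts gives, for every $\vartheta$,
\begin{equation}\label{S-stein}
 \E\tau=(\lambda/r)\,\E Gq .
\end{equation}

\begin{lemma}\label{S-exist}
For every $\zeta\in\mathcal R$, the system \eqref{eq:state} has a solution.
\end{lemma}

\begin{proof}
Let $L^2$ be the space of square-integrable functions of $(H,Y,G)$, with norm $\norm\cdot_2$, and let $\varsigma=2Y-1$. We minimize $\E\ell_R(Y,x)$, where $x=H^\top u+rG-v$, over the closed convex cone
\[
 \mathcal C=\{(u,r,v)\in\R^m\times\R\times L^2:\norm v_2\le\sqrt\kappa\,r\}.
\]

\Step{1}{The minimum is attained}
The objective is at least $\E(-\varsigma x)_+$. Both functionals are convex and continuous, hence weakly lower semicontinuous. It therefore suffices to show that a minimizing sequence is bounded. If it is not, divide it by $(\norm u^2+r^2)^{1/2}$ and take a weak limit along a subsequence on which this divisor diverges. The limit lies in $\mathcal C$ and satisfies $\norm u^2+r^2=1$ and $\varsigma x\ge0$ almost surely.

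If $r=0$, then $v=0$ and $\varsigma H^\top u\ge0$. Both labels have positive probability given $H$, so $H^\top u=0$ almost surely, contrary to $\E HH^\top\succ0$. If $r>0$, then $|v|/r\ge(-\varsigma H^\top u/r-\varsigma G)_+$. The variable $\varsigma G$ is standard normal and independent of $(H,Y)$, so $\kappa\ge\norm v_2^2/r^2\ge h(\varpi)$, contrary to $\zeta\in\mathcal R$.

\Step{2}{Optimality conditions}
At a minimizer, let $q=s(x)-Y$, which never vanishes. The derivative of the objective along any direction in $\mathcal C$ is nonnegative. The directions $(\pm u',0,0)$ and $(0,1,\sqrt\kappa\,q/\norm q_2)$ give
\[
 \E Hq=0,\qquad \E Gq\ge\sqrt\kappa\,\norm q_2>0 .
\]
Thus $r>0$, since otherwise $q$ would be independent of $G$. Rescaling the minimizer gives $\E qx=0$, so $r\E Gq=\E qv\le\sqrt\kappa\,r\norm q_2$. Equality must hold, and hence $v=\lambda q$ with $\lambda=\sqrt\kappa\,r/\norm q_2$. Therefore $x=T$ and $\lambda^2\E q^2=\kappa r^2$, and \eqref{S-stein} gives $\E\tau=\kappa$.
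\end{proof}

\subsection{Smoothness and the Jacobian}

In addition to \eqref{eq:prox}, define
\begin{equation}\label{S-notation}
 g=G-\lambda q/r,\qquad z=(H^\top,g,q)^\top,\qquad \psi_\vartheta=(qH^\top,qg,\tau)^\top,\qquad \Psi(\vartheta)=\E\psi_\vartheta .
\end{equation}
Then $T=H^\top u+rg$. By \eqref{S-stein}, $r\lambda\,\E qg=r^2\E\tau-\lambda^2\E q^2$, so \eqref{eq:state} is equivalent to $\Psi(\vartheta)=\kappa e$. Differentiating \eqref{eq:prox} in $\vartheta$ gives
\begin{equation}\label{S-Tdot}
 (1+\lambda d)\dot T=H^\top\dot u+G\dot r-q\dot\lambda .
\end{equation}

Fix a solution $\vartheta_0$ and a closed ball $\mathcal N\subset\R^m\times(0,\infty)^2$ centered at it. Call $f_\vartheta(H,Y,G)$ \emph{regular} if it is smooth in $\vartheta$ and if it and each of its $\vartheta$-derivatives are bounded on $\mathcal N$ by polynomials in $\norm H+|G|$. The function $T$ is regular, by $|T-V|\le\lambda$ and repeated differentiation of \eqref{S-Tdot}. Hence every polynomial in $H,q,d,\tau,g,\ell_F(Y,V)$, and $\ell_F'(Y,V)$ is regular.

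\begin{lemma}\label{S-uniform}
Let $f$ be regular, and let $(H_i,Y_i,G_i)$ be independent copies of $(H,Y,G)$ at parameter $\varpi_n$. Then
\[
 \norm{P_nf-\E_{\varpi_n}f}_{C^1(\mathcal N)}=O_P(n^{-1/2}),\qquad
 \norm{\E_{\varpi_n}f-\E_\varpi f}_{C^1(\mathcal N)}\le C\norm{\varpi_n-\varpi}.
\]
\end{lemma}

\begin{proof}
Each derivative of $P_nf-\E_{\varpi_n}f$ has mean square $O(1/n)$, uniformly on $\mathcal N$. Taking expectations in the Sobolev inequality gives the first bound. The second follows from $|s(H^\top\varpi_n)-s(H^\top\varpi)|\le\norm H\norm{\varpi_n-\varpi}$.
\end{proof}

\begin{lemma}\label{S-jacobian}
At any solution $\vartheta$ of \eqref{eq:state}, let $K=\E(\tau zz^\top)-(\E q^2)ee^\top$. The leading $(m+1)\times(m+1)$ block of $K$ is positive definite, and
\[
 |\det\Psi'(\vartheta)|=\frac{2\,|\det K|}{r^2\lambda^m}>0 .
\]
\end{lemma}

\begin{proof}
The leading block is positive definite because $\tau>0$, $\E HH^\top\succ0$, and $\partial_Gg=1-\tau>0$. The last diagonal entry is $-\E(1-\tau)q^2<0$. The Schur complement of the leading block is therefore negative, and $\det K\ne0$.

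For a direction $\dot\vartheta$, let $x=(\dot u,\dot r,\lambda\dot r/r-\dot\lambda)$. The map $\dot\vartheta\mapsto x$ has Jacobian one, and the right side of \eqref{S-Tdot} equals $z^\top x$. Hence
\begin{equation}\label{S-dots}
 \lambda\dot q=\tau z^\top x,\qquad r\dot g=q\,e^\top x-\lambda\dot q .
\end{equation}
Let $y=(y_1,y_2,y_3)=(\E H\dot q,\E g\dot q,\E q\dot g)$. Since $\E qg=0$ at a solution, \eqref{S-dots} gives $\E g\dot g=-(\lambda/r)y_2$. By \eqref{S-stein}, $\E\tau=1-\E Gg$ for all $\vartheta$. Since $G=g+\lambda q/r$, it follows that $\E\dot\tau=-\E G\dot g=(\lambda/r)(y_2-y_3)$. Together with \eqref{S-dots}, this gives
\[
 \Psi'\dot\vartheta=\big(y_1,\ y_2+y_3,\ (\lambda/r)(y_2-y_3)\big),\qquad Kx=(\lambda y_1,\ \lambda y_2,\ -ry_3).
\]
As functions of $y$, the right sides have Jacobians $2\lambda/r$ and $\lambda^{m+1}r$, whose ratio is $2/(r^2\lambda^m)$.
\end{proof}

\section{The exact density}\label{S-density}

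In this appendix, $(\bm H,\bm Y)$ is fixed, $k\ge2$, and $n\ge p+1$. We describe the fit through $\widehat{\bm g}=\bm A\widehat w/\widehat r$. Note that $(\widehat u,\widehat r)$ is the logistic fit of $\bm Y$ on the $m+1$ columns $[\bm H,\widehat{\bm g}]$.

Accordingly, let $\mathcal U$ be the set of $\bm g\in\R^n$ for which $M=[\bm H,\bm g]$ has full column rank and the equations
\begin{equation}\label{S-small}
 M^\top\bm q=0,\qquad \bm q=s(Mc)-\bm Y,
\end{equation}
have a solution $c=(u,r)$ with $r>0$. The solution is unique by strict convexity. By the implicit function theorem, $\mathcal U$ is open and $c$ and $\bm q$ are smooth functions of $\bm g$. For $(\bm g,\lambda)\in\mathcal U\times(0,\infty)$, let
\begin{equation}\label{S-sample}
 \bm d=s'(Mc),\quad D=\diag(\bm d),\quad \tau_i=\frac{\lambda d_i}{1+\lambda d_i},\quad
 \bm G=\bm g+\frac\lambda r\bm q,\quad \xi=\sqrt n(P_n\tau_i-\kappa_n),
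\end{equation}
and let $z_i=(H_i^\top,g_i,q_i)^\top$. These $q_i,d_i,\tau_i,g_i,z_i$ are the functions in \eqref{eq:prox} and \eqref{S-notation} evaluated at $(H_i,Y_i,G_i)$ and $\vartheta=(c,\lambda)$. Finally, for independent $\epsilon_i\sim\operatorname{Bernoulli}(\tau_i)$, define
\[
 K_n(\bm\epsilon)=P_n(\epsilon_iz_iz_i^\top)-(P_nq_i^2)ee^\top,\qquad
 \Pi=\E_{\bm\epsilon}\Big[|\det K_n(\bm\epsilon)|\,\ind\Big\{\sum_i\epsilon_i=p+1\Big\}\Big].
\]

\begin{lemma}\label{S-exact}
Given $(\bm H,\bm Y)$, the measure $\Prob\{\mathcal E_n,\ (\widehat{\bm g},\lambda^*)\in\cdot\,\}$ has density
\[
 f(\bm g,\lambda)=\phi_n(\bm G)\,\frac{2n\,\Pi}{r^2\lambda^m}\,\frac{\prod_i(1+\lambda d_i)}{\det(M^\top DM/n)}
 \qquad\text{on }\mathcal U\times(0,\infty).
\]
\end{lemma}

\begin{proof}
If $\bm H$ is rank deficient, then $\mathcal E_n$ and $\mathcal U$ are empty. Otherwise, $[\bm H,\bm A]$ has full column rank almost surely.

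\Step{1}{Parametrizing the design by its fit}
Consider the map $(\bm g,\omega,W)\mapsto\bm A=\bm g\omega^\top+W$, where
\[
 \bm g\in\mathcal U,\qquad \omega\in\Sph^{k-1},\qquad W\in\mathcal W:=\{W\in\R^{n\times k}:W\omega=0,\ W^\top\bm q=0\}.
\]
The space $\mathcal W$ has dimension $(n-1)(k-1)$, so the domain is a manifold of dimension $nk$. We give it the measure $d\bm g\,d\omega\,dW$, where $d\omega$ is surface measure and $dW$ is Lebesgue measure on $\mathcal W$. On this domain,
\begin{equation}\label{S-constraints}
 \bm A\omega=\bm g,\qquad \bm A^\top\bm q=0 .
\end{equation}
By \eqref{S-small} and \eqref{S-constraints}, $(u,r\omega)$ solves the full score equations for the design $[\bm H,\bm A]$. Thus a design of full rank has no preimage outside $\mathcal E_n$. On $\mathcal E_n$ it has exactly one, given by $\omega=\widehat w/\widehat r$ and $\bm g=\widehat{\bm g}$.

Varying $W$ alone moves $\bm A$ isometrically along $\mathcal W$. To find the Jacobian, we may therefore project $\dot{\bm A}$ onto $\mathcal W^\perp$ and vary only $(\bm g,\omega)$. Orthonormal coordinates for this projection are $\dot{\bm A}\omega\in\R^n$ and $(I-\omega\omega^\top)\dot{\bm A}^\top\bm q/\norm{\bm q}\in\omega^\perp$. By differentiating \eqref{S-constraints}, these equal
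\[
 \dot{\bm g}-W\dot\omega\qquad\text{and}\qquad -W^\top\bm q'\dot{\bm g}/\norm{\bm q},
\]
where $\bm q'$ is the derivative of $\bm g\mapsto\bm q$. From now on, express $W$ as an $n\times(k-1)$ matrix in an orthonormal basis of $\omega^\perp$. The Jacobian is then $|\det(W^\top\bm q'W)|/\norm{\bm q}^{k-1}$.

For $\dot{\bm g}\perp\bm q$, differentiating \eqref{S-small} gives $M^\top\dot{\bm q}=0$ and $\dot{\bm q}=D(M\dot c+r\dot{\bm g})$. The columns of $W$ are orthogonal to $\bm q$, so $\bm q'W=r\{D-DM(M^\top DM)^{-1}M^\top D\}W$. By the Schur complement formula,
\[
 \det(W^\top\bm q'W)=\frac{r^{k-1}\Delta(W)}{\det(M^\top DM)},\qquad \Delta(W)=\det([M,W]^\top D[M,W]).
\]
The Gaussian density of $\bm A$ is $(2\pi)^{-(k-1)/2}\phi_n(\bm g)$ times the standard Gaussian density of $W$ on $\mathcal W$. By the area formula, $\widehat{\bm g}$ has density, on $\mathcal E_n$,
\begin{equation}\label{S-gdensity}
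 \phi_n(\bm g)\,\frac{|\Sph^{k-1}|}{(2\pi)^{(k-1)/2}}\Big(\frac r{\norm{\bm q}}\Big)^{k-1}\frac{\E_W\Delta(W)}{\det(M^\top DM)},
\end{equation}
where the columns of $W$ are independent $N_n(0,I-\bm q\bm q^\top/\norm{\bm q}^2)$ vectors.

\Step{2}{The expected determinant}
Let a subscript $S$ select the rows in $S$. The matrix $[M,W]$ has $p+1$ columns, so the Cauchy--Binet formula gives
\[
 \Delta(W)=\sum_{|S|=p+1}(\det[M_S,W_S])^2\prod_{i\in S}d_i .
\]
Suppose $M_S$ has full column rank, and let the $k-1$ columns of $O$ be an orthonormal basis of the orthogonal complement of its range. Then $(\det[M_S,W_S])^2=\det(M_S^\top M_S)\{\det(O^\top W_S)\}^2$. A $j\times j$ matrix with independent $N_j(0,C)$ columns has expected squared determinant $j!\det C$. Hence
\[
 \E_W(\det[M_S,W_S])^2=(k-1)!\,\det(M_S^\top M_S)\Big(1-\frac{\norm{O^\top\bm q_S}^2}{\norm{\bm q}^2}\Big)
 =\frac{(k-1)!}{\norm{\bm q}^2}\,|\det\{nK_n(\ind_S)\}| .
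\]
The last equality holds because the leading block of $nK_n(\ind_S)$ is $M_S^\top M_S$, with Schur complement $\norm{O^\top\bm q_S}^2-\norm{\bm q}^2$. If $M_S$ is rank deficient, the first and last expressions both vanish. Since $\prod_{i\in S}(\lambda d_i)=\Prob(\bm\epsilon=\ind_S)\prod_i(1+\lambda d_i)$, we obtain, for every $\lambda>0$,
\begin{equation}\label{S-determinant}
 \E_W\Delta(W)=\frac{(k-1)!\,n^{m+2}\,\Pi}{\norm{\bm q}^2\lambda^{m+k}}\prod_i(1+\lambda d_i).
\end{equation}

\Step{3}{The auxiliary variable}
Given $\widehat{\bm g}=\bm g$, the density of $\lambda^*$ is
\[
 \frac{|\Sph^k|}{(2\pi)^{(k+1)/2}}\Big(\frac{\norm{\bm q}}r\Big)^{k+1}\lambda^k\exp\Big(-\frac{\lambda^2\norm{\bm q}^2}{2r^2}\Big).
\]
Multiply this by \eqref{S-gdensity} and substitute \eqref{S-determinant}. Because $\bm g\perp\bm q$, the exponential factor turns $\phi_n(\bm g)$ into $\phi_n(\bm G)$. The duplication formula for the gamma function gives $|\Sph^{k-1}|\,|\Sph^k|\,(k-1)!=2(2\pi)^k$, and the stated density follows.
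\end{proof}

\section{Approximation in total variation}\label{S-coupling}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Since $0<\kappa<1/2$, Lemma~\ref{S-exact} applies for large $n$.

\Step{1}{Change of variables}
Let $\Theta(\bm g,\lambda)=(\bm G,\xi)$ be the map in \eqref{S-sample}, so that $(\bm G^*,\xi^*)=\Theta(\widehat{\bm g},\lambda^*)$ on $\mathcal E_n$. Let $\Psi_n(\vartheta)=P_n\psi_\vartheta(H_i,Y_i,G_i)$, and let $\Psi_n'$ be its derivative in $\vartheta$ at fixed $\bm G$.

To compute the Jacobian of $\Theta$, treat $c$ as a free variable in $\bm q=s(Mc)-\bm Y$ and in \eqref{S-sample}, and let $U=M^\top\bm q/n$. Then $\Psi_n(c,\lambda)=(U,\kappa_n+\xi/\sqrt n)$. We factor the map $(\bm g,c,\lambda)\mapsto(\bm G,U,\xi)$ locally in two ways. Through $(\bm G,c,\lambda)$, the factors have Jacobians $\prod_i(1+\lambda d_i)$ and $\sqrt n\,|\det\Psi_n'|$. Through $(\bm g,U,\lambda)$, the first factor has Jacobian $\det(M^\top DM/n)>0$. The second preserves $U$ and agrees with $\Theta$ on $U=0$, so there its Jacobian is $|\det\Theta'|$. Equating the two products and using Lemma~\ref{S-exact}, we obtain
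\begin{equation}\label{S-ratio}
 \frac{f(\bm g,\lambda)}{|\det\Theta'(\bm g,\lambda)|}=\phi_n(\bm G)\,\frac{2\sqrt n\,\Pi}{r^2\lambda^m|\det\Psi_n'(\vartheta)|}
\end{equation}
whenever $\det\Psi_n'(\vartheta)\ne0$.

\Step{2}{A typical point has a preimage}
In Steps~2 and~3, draw $(\bm H,\bm Y,\bm G,\xi)$ from $\Q_n$. By Lemma~\ref{S-uniform}, there is a deterministic $\delta_n\downarrow0$ with
\[
 \norm{\Psi_n-\Psi}_{C^1(\mathcal N)}+|\kappa_n-\kappa|+|\xi|/\sqrt n=o_P(\delta_n).
\]
By Lemma~\ref{S-jacobian}, we can define the map
\[
 \vartheta\mapsto\vartheta-\Psi'(\vartheta_0)^{-1}\{\Psi_n(\vartheta)-(\kappa_n+\xi/\sqrt n)e\}.
\]
It moves $\vartheta_0$ by $o_P(\delta_n)$, and its derivative is uniformly $o_P(1)$ on the ball $\norm{\vartheta-\vartheta_0}\le\delta_n$. With probability tending to one, it is a contraction of this ball and has a fixed point $\vartheta_n=(c_n,\lambda_n)$.

Evaluate \eqref{eq:prox} and \eqref{S-notation} at $\vartheta_n$ and at each $(H_i,Y_i,G_i)$. With $K$ evaluated at $\vartheta_0$, Lemma~\ref{S-uniform} gives
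\begin{equation}\label{S-limits}
 \Psi_n'(\vartheta_n)\pto\Psi'(\vartheta_0),\quad K_n(\bm\tau)\pto K,\quad P_n\tau_i(1-\tau_i)\pto\sigma^2,\quad P_n\norm{z_i}^4=O_P(1).
\end{equation}
The leading block of $K$ is positive definite, so $M=[\bm H,\bm g]$ has full column rank with probability tending to one. We have $\bm T=Mc_n$, and the fixed-point equation says that $M^\top\bm q=0$ and $P_n\tau_i=\kappa_n+\xi/\sqrt n$. Hence $\bm g\in\mathcal U$, its coefficient in \eqref{S-small} is $c_n$, and $\Theta(\bm g,\lambda_n)=(\bm G,\xi)$.

\Step{3}{The density at this preimage}
Given $(\bm H,\bm Y,\bm G,\xi)$, the sum $\sum_i\epsilon_i$ has mean $p+\sqrt n\,\xi$ and variance $n\{\sigma^2+o_P(1)\}$. By \eqref{S-llt},
\[
 \sqrt n\,\Prob_{\bm\epsilon}\Big(\sum_i\epsilon_i=p+1\Big)=\varphi_\sigma(\xi)+o_P(1).
\]
In the Frobenius norm, $\E_{\bm\epsilon}\norm{K_n(\bm\epsilon)-K_n(\bm\tau)}^2\le P_n\norm{z_i}^4/n$. By Chebyshev's inequality, this norm exceeds $n^{-1/8}$ with conditional probability $O_P(n^{-3/4})=o_P(n^{-1/2})$. Discarding that event in the definition of $\Pi$ gives
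\[
 \sqrt n\,\Pi\ge|\det K|\,\varphi_\sigma(\xi)-o_P(1).
\]
Let $\Lambda_n$ be the value of \eqref{S-ratio} at the preimage from Step~2, divided by $\phi_n(\bm G)\varphi_\sigma(\xi)$. Set $\Lambda_n=0$ if that construction fails or $\det\Psi_n'(\vartheta_n)=0$. By the last display, \eqref{S-limits}, Lemma~\ref{S-jacobian}, and $1/\varphi_\sigma(\xi)=O_P(1)$, we have $\Lambda_n\ge1-o_P(1)$. Since $\Lambda_n\ge0$, it follows that $\varepsilon_n:=\E_{\Q_n}(1-\Lambda_n)_+\to0$.

\Step{4}{Total mass}
Let $\mathcal E_n'$ be the part of $\mathcal E_n$ on which $\norm{\vartheta^*-\vartheta_0}\le\delta_n$ and $\det\Theta'(\widehat{\bm g},\lambda^*)\ne0$. By the area formula, the conditional density of $(\bm G^*,\xi^*)$ on $\mathcal E_n'$, given $(\bm H,\bm Y)$, is the sum of \eqref{S-ratio} over all preimages that satisfy these two conditions. We keep only the preimage from Step~2. For every measurable set $E$, this gives
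\[
 \Prob\{\mathcal E_n',\ (\bm H,\bm Y,\bm G^*,\xi^*)\in E\}\ge\E_{\Q_n}(\Lambda_n\ind_E)\ge\Q_n(E)-\varepsilon_n .
\]
Taking $E$ to be the whole space gives $\Prob(\mathcal E_n')\to1$, which proves the first two claims. Taking the supremum over $E$ bounds the total variation distance by $\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:state}]
A solution exists by Lemma~\ref{S-exist}. Take $p=\lfloor\kappa n\rfloor$ and $\varpi_n=\varpi$. By Theorem~\ref{thm:tv}, the same sequence $\vartheta^*$ converges in probability to every solution, so the solution is unique. The functions $\Psi$ and $\Psi'$ are jointly continuous in $(\vartheta,\varpi)$ by Lemma~\ref{S-uniform}. Lemma~\ref{S-jacobian} and the implicit function theorem give a continuous local branch of solutions, and uniqueness gives continuity on $\mathcal R$.
\end{proof}

\section{Normal approximation and covariance estimation}\label{S-inference}

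\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode
\Step{1}{Reduction to independent observations}
Positive definiteness follows as in \citet{parklee2026}. Given $Y=0$, the variable $V$ has a positive density, and the functions $1$, $\ell_B(0,\cdot)$, and $\ell_R(0,\cdot)$ are linearly independent because the second is bounded and nonconstant and the third is unbounded. Thus the first matrix in \eqref{eq:Sigma} is positive definite, and the second is positive semidefinite. By Proposition~\ref{prop:state} and Lemma~\ref{S-uniform}, $\Sigma$ is continuous, which gives the eigenvalue bound on $\mathcal K$.

By compactness and this continuity, it suffices to prove the limits along subsequences with $\zeta_n\to\zeta\in\mathcal K$. We evaluate population quantities at $\zeta$ and its solution $\vartheta_0$. By Theorem~\ref{thm:tv}, $\Prob(\mathcal E_n)\to1$, $\vartheta^*\pto\vartheta_0$, $\xi^*=O_P(1)$, and Lemma~\ref{S-uniform} holds for the triples $(H_i,Y_i,G_i^*)$. For averages over these triples and any regular $f$, the mean value theorem gives
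\begin{equation}\label{S-plugin}
 P_nf_{\vartheta^*}\pto\E f_{\vartheta_0},\qquad
 (P_n-\E_{\varpi_n})f_{\vartheta^*}=(P_n-\E_{\varpi_n})f_{\vartheta_0}+o_P(n^{-1/2}).
\end{equation}
Here $\E_{\varpi_n}$ integrates a new triple with $\vartheta^*$ held fixed. By \eqref{eq:identity}, the functions $V,T,q,d$ at $\vartheta^*$ and $(H_i,Y_i,G_i^*)$ equal $V_i^*,\widehat\eta_i,q_i,d_i$.

\Step{2}{The correction factor}
With the fitted $d_i$ held fixed, let $t(\lambda)=P_n\{\lambda d_i/(1+\lambda d_i)\}$. This function is increasing, $|t''|\le1/8$, and $t'(\lambda^*)\pto J>0$ by \eqref{S-plugin}. Since $t(\lambda^*)-t(\widehat\lambda)=\xi^*/\sqrt n$ by \eqref{eq:star},
\begin{equation}\label{S-root}
 \sqrt n(\widehat\lambda-\lambda^*)=-\xi^*/J+o_P(1).
\end{equation}

\Step{3}{The realized losses}
Let $f_{F,\vartheta}=\ell_F(Y,V)$. Given the data, a new patient's response and score have the distribution of $(Y,H^\top\widehat u+\widehat rG)$, so $F_{\rm ext}=\E_{\varpi_n}f_{F,\vartheta^*}$. Also, $\widetilde V_i=V_i^*+(\widehat\lambda-\lambda^*)q_i$, where $|q_i|\le1$, and $\ell_F'$ and $\ell_F''$ are bounded. Hence
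\[
 \widehat F-F_{\rm ext}=(P_n-\E_{\varpi_n})f_{F,\vartheta^*}+(\widehat\lambda-\lambda^*)P_n\{q_i\ell_F'(Y_i,V_i^*)\}+O_P(n^{-1}).
\]
By \eqref{S-plugin} and \eqref{S-root},
\[
 \sqrt n(\widehat F-F_{\rm ext})=\sqrt n(P_n-\E_{\varpi_n})f_{F,\vartheta_0}-\frac{a_F}J\,\xi^*+o_P(1),\qquad F\in\{B,R\}.
\]
The two leading terms are functions of $(\bm H,\bm Y,\bm G^*,\xi^*)$, so by Theorem~\ref{thm:tv} we may compute their limit under $\Q_n$. There they are independent. By Lyapunov's theorem, the first is asymptotically bivariate normal with covariance $\Cov\{\ell_F(Y,V),\ell_L(Y,V)\}$. The second is normal with covariance $a_Fa_L\sigma^2/J^2=\lambda_0a_Fa_L/J$. The limit is therefore $N_2\{0,\Sigma(\zeta)\}$.

\Step{4}{Covariance estimation and coverage}
Replace $(\widehat\lambda,\widetilde V_i)$ by $(\lambda^*,V_i^*)$ in $\widehat\Sigma$. Each average changes by $O_P(n^{-1/2})$, by \eqref{S-root}, the bounds on $\ell_F'$, $\ell_F''$, and $t''$, and $P_n\ell_F(Y_i,V_i^*)=O_P(1)$. The resulting averages are those of regular functions at $\vartheta^*$, so \eqref{S-plugin} gives $\widehat\Sigma\pto\Sigma(\zeta)$. Since $\Sigma_{FF}(\zeta)>0$, the coverage limit follows from Slutsky's theorem.
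\end{proof}

\end{document}
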